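# The Price of Risk Aversion in Partly Controllable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Conditional Value at Risk (CVaR) at level $\alpha$ can take $1/\alpha$ times as many episodes as maximizing the mean. One remedy is to steer part of the environment's randomness, the *context*, during training. We study how much this can save. The answer is governed by the *residual rarity* $\kappa\in[1,1/\alpha]$: the second moment of the best importance weights available to a sampler that knows the environment. We show that a learner who knows the context distribution, but neither the dynamics nor the tail, pays $\kappa$ in place of $1/\alpha$, with no burn-in that depends on $\alpha$.

Consider $S$ states, $A$ actions, $K$ contexts per step, horizon $H$ and returns in $[0,1]$. If every policy has residual rarity at most $\kappa$, our polynomial-time algorithm finds an $\varepsilon$-optimal policy in $\tilde O(H^3SAK\kappa/\varepsilon^2)$ episodes. For sufficiently small $\alpha$ and under mild size conditions, this is optimal up to $H^2$ and logarithms. If the weights can be bounded by $\kappa$, $K$ is constant and $\varepsilon\le H^{-2}$, the minimax cost under the same size conditions is $\tilde\Theta(HSA\kappa/\varepsilon^2)$, which is $\kappa$ times the risk-neutral cost. We extend the upper bound to low-rank dynamics with a finite realizable model class, without computational guarantees. In contrast, learners that see only actions, contexts and rewards can need $\Omega(1/\alpha)$ episodes even when $\kappa=1$.

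## 1 Introduction

Risk-averse reinforcement learning (RL) judges a policy by its worst outcomes. The usual criterion, $\mathrm{CVaR}_\alpha$, averages the lowest $\alpha$-fraction of the returns. Few episodes fall in this fraction, and under ordinary interaction the worst-case sample complexity grows as $1/\alpha$ (Wang et al., 2023). For failures that occur once in a million episodes, this is prohibitive.

Training often allows more than ordinary interaction. A simulator may let us decide when another car brakes or when demand surges. Greenberg et al. (2022) model such conditions as a context, and their CeSoR algorithm learns to over-sample dangerous contexts with the cross-entropy method. They prove that exact sampling from the tail, with a known quantile, would cancel the factor $1/\alpha$ in the gradient variance.

Two obstacles separate that ideal from a learning guarantee. First, the context usually determines only part of the outcome, so the tail cannot be sampled exactly. Second, the tail is unknown and differs between policies, so finding it might itself take $1/\alpha$ episodes.

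**An illustrative example – the Fault Cascade:** An operator runs one of two machines. Each episode brings 30 disturbances, modeled as fair bits. One machine breaks with probability $1/10$ if the disturbances follow one unknown pattern. The state shows whether the pattern has been matched so far, and the return reveals nothing unless the machine breaks.

The failure probability is about $10^{-10}$. Setting the disturbances and watching the returns is of little help, since there are $2^{30}$ patterns to try. A learner that watches the states can instead recover the pattern bit by bit, and then faces an event of probability $1/10$. Only this last factor of 10 is outside its control.

We show that this behavior is general, including when uncontrolled noise enters at every step. The key observation is that an *optimistic* estimate of CVaR errs only by overlooking part of the *true* tail. Suppose that a learned model overlooks little under every way of steering the contexts. Then it overlooks little under the best importance sampler in particular, even though we never identify that sampler. Such a model can be learned by exploration that ignores $\alpha$.

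**Contribution:**

1. We define the residual rarity, which measures the part of the tail's rarity that context control cannot remove (Section 2).
2. We exhibit *blindness to failure*: CeSoR, and any learner that ignores the states, can need $\Omega(1/\alpha)$ episodes on problems solvable in $\mathrm{polylog}(1/\alpha)$ episodes (Section 3.1).
3. We prove that every learner must pay for the residual rarity in the worst case (Section 3.2).
4. We give an efficient tabular algorithm whose sample complexity depends on $\alpha$ only through the residual rarity. It is minimax optimal up to logarithms for bounded weights, constant $K$ and small $\varepsilon$. We also treat low-rank dynamics (Section 4).

### 1.1 Related Work

Without context control, Wang et al. (2023) proved that the factor $1/\alpha$ is necessary in tabular CVaR RL, and matched it under a density assumption. Chen (2026) removed that assumption. Ni et al. (2024) studied reward-free CVaR RL, and Zhao et al. (2023) obtained a bound proportional to $\alpha^{-2}$ for low-rank MDPs. All of these bounds grow polynomially in $1/\alpha$.

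Training with modified rare-event probabilities goes back at least to Frank et al. (2008); see also Ciosek and Whiteson (2017). The optimal one-step sampler for a noisy simulator is known (Choe et al., 2015; Uesato et al., 2019), and Arief et al. (2021) discuss how black-box samplers miss failures. The closest guarantees compare an adaptive sampler with an oracle. He et al. (2021) do so for quantile estimation. Bourigault et al. (2026) do so for CVaR evaluation of a fixed policy, with direct queries to the transition laws. Both results are asymptotic in a fixed problem. Ours are finite-sample, uniform in $\alpha$, and concern policy optimization from episodes without resets.

We build on several existing tools:

- budget augmentation (Bäuerle and Ott, 2011) and optimism for CVaR (Keramati et al., 2020);
- the Q-learning step sizes of Jin et al. (2018), used for task-agnostic exploration by Zhang et al. (2020);
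- $1/n$ bonuses and coverage objectives (Ménard et al., 2021; Al-Marjani et al., 2023);
- confidence bounds by betting (Waudby-Smith and Ramdas, 2024);
- likelihood confidence sets with an $\ell_1$ eluder argument (Liu et al., 2023), and the use of Hellinger distance for variance-dependent bounds (Z. Wang et al., 2024).

## 2 Problem Formulation

**Context-MDP:** An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ the agent takes an action $a_h$, and a context $c_h$ is drawn from a known distribution $D_h(\cdot|s_h,a_h)$. Write $x_h=(h,s_h,a_h,c_h)$. The outcome $y_h=(r_h,s_{h+1})$ is then drawn from an unknown distribution $P(\cdot|x_h)$. Rewards are nonnegative, and the return $R=\sum_h r_h$ is at most 1 for any choice of actions and contexts. The reward distributions are otherwise arbitrary. In the tabular case there are $X=HSAK$ tuples $x$.

A *policy* $\pi$ is a randomized, history-dependent rule for choosing actions. Let $P^\pi$ be its trajectory law and $q$ the $\alpha$-quantile of $R$. Let $\xi=\mathbf 1_{R<q}+\vartheta\mathbf 1_{R=q}$, with $\vartheta\in[0,1]$ chosen so that $\mathbb E^\pi\xi=\alpha$. The *tail law* is $P^\pi_\alpha=\xi P^\pi/\alpha$, with expectation $\mathbb E^\pi_\alpha$. The objective is
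$$J_\alpha(\pi)=\mathbb E_\alpha^\pi R=\max_{b\in[0,1]}\Big\{b-\tfrac1\alpha\mathbb E^\pi(b-R)_+\Big\},\tag{1}$$
where the second equality is due to Rockafellar and Uryasev (2002). Let $J_\alpha^*=\sup_\pi J_\alpha(\pi)$.

During training, the learner chooses the contexts as well as the actions, and observes the outcomes. A *sampler* $\mu$ is any randomized, history-dependent rule for choosing $(a_h,c_h)$, and $P^\mu$ is its trajectory law. Every policy is a sampler, and so is every mixture of samplers. The final policy is evaluated with contexts drawn from $D$.

**Definition 1 (Residual rarity).** With infima over samplers such that $P_\alpha^\pi\ll P^\mu$, let
$$\kappa_\alpha(\pi)=\inf_\mu\mathbb E^\mu\Big[\Big(\frac{dP_\alpha^\pi}{dP^\mu}\Big)^2\Big],\qquad \kappa^\infty_\alpha(\pi)=\inf_\mu\Big\|\frac{dP_\alpha^\pi}{dP^\mu}\Big\|_\infty .$$

Thus $\kappa_\alpha(\pi)-1$ is the smallest relative variance of a one-episode importance-sampling estimate of the tail mass. The sampler in the definition may depend on the unknown $P$. Three facts help to interpret it.

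- Taking $\mu=\pi$ gives $1\le\kappa_\alpha\le\kappa_\alpha^\infty\le1/\alpha$.
- If every possible trajectory has $\prod_hP(y_h|x_h)\ge p$, then $\kappa_\alpha^\infty\le1/p$. Indeed, a sampler can privately draw a trajectory from $P^\pi_\alpha$ and replay its actions and contexts. In particular, $\kappa^\infty_\alpha=1$ when the contexts carry all the randomness.
- Suppose $H=1$, the action is fixed and $\xi$ is an indicator. With $p(c)=\mathbb E[\xi|c]$, Cauchy–Schwarz gives the known formula $\kappa_\alpha=\big(\sum_cD(c)\sqrt{p(c)}\big)^2/\alpha^2$.

Our upper bounds use Definition 1 only through the following consequences, valid for every function $f\ge0$ of the trajectory:
$$\mathbb E_\alpha^\pi f\le\sqrt{\kappa_\alpha(\pi)\,\sup_\mu\mathbb E^\mu f^2},\qquad \mathbb E_\alpha^\pi f\le\kappa_\alpha^\infty(\pi)\,\sup_\mu\mathbb E^\mu f.\tag{2}$$

For given $S,A,K,H,\alpha$, let $\mathcal E(\kappa)$ be the class of tabular environments in which $\kappa_\alpha(\pi)\le\kappa$ for all $\pi$. Define $\mathcal E^\infty(\kappa)$ in the same way using $\kappa_\alpha^\infty$. The *minimax cost* of a class is the smallest episode budget with which some learner, in every environment of the class, returns an $\varepsilon$-optimal policy with probability at least $3/4$.

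## 3 Limitations of Context Sampling

We analyze two limitations. The first can be avoided by using the states, and motivates the exploration in Section 4. The second applies to all learners.

### 3.1 Blindness to Failure

A sampler guided by low returns has no guidance until a low return occurs.

**Proposition 1.** Let $H\ge2$ and $\alpha=2^{-(H-1)}$. There is a family in $\mathcal E^\infty(1)$, with $S=3$ and $A=K=2$, with the following property. Suppose that a learner uses at most $1/(6\alpha)$ episodes and either

1. observes only actions, contexts and rewards, or
2. observes everything, but draws the contexts from $D$.

Then on some member of the family its output is at least $1/2$-suboptimal with probability at least $1/3$.

*Proof sketch (full proof in Appendix A).* Use the Fault Cascade in which the pattern always breaks the faulty machine. Until a failure occurs, either learner hits the pattern only by chance and has no information about which machine is faulty. ∎

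In this family the agent makes a single decision, at the initial state. The policy gradient and the cross-entropy update of CeSoR are therefore functions of actions, contexts and returns. Hence case 1 covers CeSoR with any sampler family and any risk schedule. Theorem 2 below solves the same problems to constant accuracy in $\tilde O(\log^3(1/\alpha))$ episodes.

### 3.2 Residual Rarity and Sample Efficiency

**Theorem 1 (Lower bound).** Let $S\ge8$, $A,K\ge2$, $H\ge2\log_2S$ and $\varepsilon\le1/4$. There is an absolute constant $c_0>0$ such that:

**(a)** If $4\le\kappa\le1/\alpha$, the minimax cost of $\mathcal E^\infty(\kappa)$ is at least $c_0HSA\kappa/\varepsilon^2$.

**(b)** If $\kappa\ge6$ and $\alpha\le\varepsilon/(K\kappa)$, the minimax cost of $\mathcal E(\kappa)$ is at least $c_0HSAK\kappa/\varepsilon^2$. This holds even if the optimal policy is promised to have residual rarity 1.

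*Proof sketch (full proof in Appendix B).* We embed $\Omega(HSA)$ arms in the MDP, one of them slightly safer than the others. In (a), the dangerous context is known, but it causes a failure only with probability of order $1/\kappa$. In (b), each unsafe arm also hides its dangerous context among $K-1$ candidates. ∎

The proof of (a) applies, for small enough $\varepsilon$, to any failure profile $p(c)\le1/2$ of mean $\alpha$. It yields the factor $(\sum_cD(c)\sqrt{p(c)})^2/\alpha^2$ for each such profile.

## 4 The Steered Optimistic Planning Algorithm

Algorithm 1, Steered Optimistic Planning (**StOP**), has two components. The explorer treats contexts as additional actions and seeks under-sampled tuples. The planner underestimates the expected shortfall $\mathbb E(b-R)_+$. The risk level enters only in the last line.

**Why optimism:** An optimistic model may underweight some trajectories by a factor $\Lambda$. The next lemma shows that this matters only on the true tail. It needs no assumption about the model's own tail, or about the distance between $b$ and the true quantile.

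**Lemma 1.** For every policy $\pi$, threshold $b\le1$ and function $\Lambda\ge0$ of the trajectory,
$$b-\tfrac1\alpha\mathbb E^\pi[\Lambda\,(b-R)_+]\le J_\alpha(\pi)+\mathbb E_\alpha^\pi(1-\Lambda)_+ .$$

*Proof.* Since $\xi\le1$ and $0\le(b-R)_+\le1$,
$$\tfrac1\alpha\mathbb E^\pi[\Lambda(b-R)_+]\ge\mathbb E^\pi_\alpha[\Lambda(b-R)_+]\ge\mathbb E^\pi_\alpha(b-R)_+-\mathbb E^\pi_\alpha(1-\Lambda)_+.$$
Finally, $\mathbb E^\pi_\alpha(b-R)_+\ge b-J_\alpha(\pi)$. ∎

**A scale-free confidence bound:** The usual Bernstein bonus contains an additive term of order $1/n$. After division by $\alpha$ in (1), this term forces $n\gtrsim1/\alpha$. We therefore use a bound that scales with the data. For $z_1,\dots,z_m\ge0$ and $\iota\ge1$, let
$$L(z)=\inf\Big\{v>0:\ \max_{t\in\{\frac1{2m},\frac2{2m},\dots,\frac12\}}\ \prod_{i=1}^m\Big(1-t+\frac{tz_i}{v}\Big)\le e^\iota\Big\}.\tag{3}$$
The products are nonincreasing in $v$, and $2^{-m}e^{-\iota}\max_iz_i\le L(z)\le\max_iz_i$. Hence $O(m+\iota)$ bisection steps give a value $\mathrm{LCB}(z)\in[(1-1/m)L(z),L(z)]$. For an empty sample, set $\mathrm{LCB}=0$.

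---

**Algorithm 1: StOP**

**Input:** episodes per phase $N$; confidence $\delta\in(0,1)$; context distribution $D$.

Set $\iota=\ln(8HXN^2/\delta)$, $B=10H^2\iota$ and $\eta_t=\frac{H+1}{H+t}$.

1. **Explore.** Initialize $Q\equiv1$ and $W\equiv0$. Throughout, $U_h(s)=\max_{a,c}Q(h,s,a,c)$ and $U_{H+1}\equiv0$. In episode $k=1,\dots,N$, run the sampler $\mu_k$ that is greedy for $Q$. On the $t$-th visit to a tuple $x$ of step $h$, with next state $s'$, update
$$W(x)\leftarrow(1-\eta_t)W(x)+\eta_tU_{h+1}(s'),\qquad Q(x)\leftarrow\min\{1,\ 2B/t+(1+1/H)W(x)\}.$$
Let $n(x)$ be the final visit count.

2. **Resample.** Run each of $\mu_1,\dots,\mu_N$ once more. Set $m(x)=\lceil n(x)/8\rceil$ if $n(x)>B$, and $m(x)=0$ otherwise. Keep the first $m(x)$ new outcomes $(r_{x,i},s'_{x,i})$ at each $x$. If there are too few, return an arbitrary policy.

3. **Plan.** Let $\mathcal B$ be the multiples of $1/(HN)$ in $[0,1]$, and let $\bar r$ denote $r$ rounded up to this grid. For $b\in\mathcal B$, set $\hat V_{H+1}(s,b)=b$ and, writing $x=(h,s,a,c)$,
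$$\hat V_h(s,b)=\min_a\sum_cD_h(c|s,a)\,\mathrm{LCB}\Big(\big\{\hat V_{h+1}(s'_{x,i},(b-\bar r_{x,i})_+)\big\}_{i\le m(x)}\Big).$$

4. **Output.** Given $\alpha$, choose $b_1\in\mathcal B$ maximizing $b-\hat V_1(s_1,b)/\alpha$. The policy $\hat\pi_\alpha$ takes the minimizing action at $(h,s_h,b_h)$ and updates $b_{h+1}=(b_h-\bar r_h)_+$.

---

StOP uses $2N$ episodes and a number of arithmetic operations polynomial in $X$, $N$ and $\log(1/\delta)$. It is not given $\kappa$, and its output policy does not observe the contexts.

**Theorem 2 (Tabular environments).** Let $\rho=X\iota^2/N$. There is an absolute constant $C$ such that in every tabular environment, with probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1]$,
$$J^*_\alpha-J_\alpha(\hat\pi_\alpha)\le C\sqrt{\kappa_\alpha(\hat\pi_\alpha)\,\rho}+C\min\Big\{H\sqrt{\kappa_\alpha(\hat\pi_\alpha)\,\rho},\ \ H^2\kappa^\infty_\alpha(\hat\pi_\alpha)\,\rho\Big\}.$$

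*Proof sketch (full proof in Appendix C).* Each confidence bound lies between the true mean and the mean under a slightly reweighted outcome distribution. The product of these weights is the function $\Lambda$ of Lemma 1. Exploration guarantees that, under every sampler, $(1-\Lambda)_+$ has second moment $O(\rho)$ outside an event of probability $O(H^2\rho)$. Equation (2) transfers both bounds to the tail. ∎

Solving for $N$ and combining with Theorem 1 gives the following. The notation $\tilde O$ hides logarithms of $X$, $\kappa$ and $1/\varepsilon$, and none of $1/\alpha$.

**Corollary 1 (The price of risk aversion).** For every $\alpha$, the minimax cost is
$$\tilde O\Big(\frac{H^3SAK\kappa}{\varepsilon^2}\Big)\ \text{ on }\mathcal E(\kappa),\qquad \tilde O\Big(HSAK\kappa\Big(\frac1{\varepsilon^2}+\frac{H^2}\varepsilon\Big)\Big)\ \text{ on }\mathcal E^\infty(\kappa).$$
Under the conditions of Theorem 1(b), the first bound is tight up to $H^2$ and logarithms. Under those of Theorem 1(a), with $K=O(1)$ and $\varepsilon\le H^{-2}$, the minimax cost of $\mathcal E^\infty(\kappa)$ is $\tilde\Theta(HSA\kappa/\varepsilon^2)$.

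For comparison, the risk-neutral cost with step-dependent dynamics and returns in $[0,1]$ is $\tilde\Theta(HSA/\varepsilon^2)$ in this range of $\varepsilon$. The lower bound is due to Domingues et al. (2021), and Theorem 2 with $\alpha=K=1$ gives the upper bound.

**Function approximation:** Lemma 1 does not require finite spaces. Let states, actions and contexts lie in standard Borel spaces, and let $\Pi$ be any policy class.

**Assumption 1.**

- *Realizability.* $P$ belongs to a known finite class $\mathcal M$ of outcome kernels, each with returns in $[0,1]$.
- *Low rank.* For each $h$, the laws of $s_h$ under $P^\mu$, as $\mu$ varies, span a space of dimension at most $d$.
- *Sampler family.* We are given a family $\mathcal U$ of samplers and kernels $\nu_h(\cdot|s)$. Under each $\mu\in\mathcal U$, the conditional law of $(a_h,c_h)$ given the history has density at most $\Gamma$ with respect to $\nu_h(\cdot|s_h)$.

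The rank condition holds in low-rank MDPs with unknown features. With finitely many actions and contexts, $\mathcal U$ may contain all samplers, with $\nu_h$ uniform and $\Gamma=AK$. Let $\kappa_\alpha^{\mathcal U}$ denote the residual rarity with the infimum restricted to $\mathcal U$.

**Theorem 3 (Low-rank environments).** Under Assumption 1, let $N$ be a multiple of $H$. There is a learner that collects $N$ episodes without knowing $\alpha$ or $\Pi$, and has the following guarantee with probability at least $1-\delta$. For every $\alpha$ and $\Pi$ it returns $\hat\pi\in\Pi$ with
$$\sup_{\pi\in\Pi}J_\alpha(\pi)-J_\alpha(\hat\pi)\le C\sqrt{\frac{\kappa^{\mathcal U}_\alpha(\hat\pi)\,\Gamma\,d\,H^2\,\ln(e|\mathcal M|/\delta)\,\ln(1+dN)}{N}},$$
where $C$ is an absolute constant.

*Proof sketch (full proof in Appendix D).* We maintain a likelihood confidence set, and run the sampler on which its members disagree most. The set's squared Hellinger diameter decreases at rate $1/N$, up to logarithms, uniformly over samplers. We then choose the most optimistic pair of model and policy, and apply Lemma 1 and (2). ∎

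Theorem 3 also covers a finite-valued context that is drawn once per episode and hidden from the agent. We store it in the state, apply Assumption 1 to the enlarged state, and let $\Pi$ consist of policies that ignore the context.

## 5 Summary and Future Work

In tabular and low-rank environments, context control replaces the factor $1/\alpha$ by the residual rarity. Finding the tail adds no further dependence on $\alpha$, and the tabular lower bounds show that the residual rarity must be paid.

Several limitations remain. The learner must observe a Markov state. The bounds for $\mathcal E(\kappa)$ leave a gap of $H^2$, and those for $\mathcal E^\infty(\kappa)$ are tight only for constant $K$ and small $\varepsilon$. The learner of Theorem 3 has no running-time guarantee. Our error bounds adapt to the unknown residual rarity, but choosing $N$ for a prescribed accuracy requires an upper bound on it. We report no experiments. It remains open whether a policy-gradient method with a state-aware sampler can achieve similar guarantees.

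## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.
- M. Arief et al. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204, 2021.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- N. Bäuerle, J. Ott. Markov decision processes with average-value-at-risk criteria. Math. Methods Oper. Res., 2011.
- P. Bourigault, X. Ji, M. Zimmer, R. Tutunov, H. Bou-Ammar. Tail-influence sampling for CVaR policy evaluation. arXiv:2609.38096, 2026.
- Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
- Y. Choe, E. Byon, N. Chen. Importance sampling for reliability evaluation with stochastic simulation models. Technometrics, 2015.
- K. Ciosek, S. Whiteson. OFFER: Off-environment reinforcement learning. AAAI, 2017.
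- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- J. Frank, S. Mannor, D. Precup. Reinforcement learning in the presence of rare events. ICML, 2008.
- I. Greenberg, Y. Chow, M. Ghavamzadeh, S. Mannor. Efficient risk-averse reinforcement learning. NeurIPS, 2022.
- S. He, G. Jiang, H. Lam, M. Fu. Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631, 2021.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- R. Keramati, C. Dann, A. Tamkin, E. Brunskill. Being optimistic to be conservative: Quickly learning a CVaR policy. AAAI, 2020.
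- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC, 2023.
- P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
- X. Ni, G. Liu, L. Lai. Risk-sensitive reward-free reinforcement learning with CVaR. ICML, 2024.
- R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking & Finance, 2002.
- J. Uesato et al. Rigorous agent evaluation: An adversarial approach to uncover catastrophic failures. ICLR, 2019.
- K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. Preprint, 2024.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.
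- X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. NeurIPS, 2020.
- Y. Zhao et al. Provably efficient CVaR RL in low-rank MDPs. arXiv:2311.11965, 2023.

## A Blindness to Failure: Proof of Proposition 1

The contexts are fair bits. An environment is indexed by a faulty machine $z\in\{1,2\}$ and a word $\omega\in\{0,1\}^{H-1}$. The first action $a\in\{1,2\}$ leads to state $a$, and the agent has no later choice. The state remains $a$ while $c_2,c_3,\dots$ agree with $\omega$. At the first disagreement it moves to an absorbing third state.

The only reward comes at step $H$. It is 0 if $a=z$ and $(c_2,\dots,c_H)=\omega$, and 1 otherwise. Outcomes are deterministic given the contexts, so $\kappa^\infty_\alpha\equiv1$. A policy that chooses machine $z$ with probability $\pi(z)$ has $J_\alpha(\pi)=1-\pi(z)$.

Draw $(z,\omega)$ uniformly. Couple the learner's run with a null run that has the same $\omega$ and the same randomness, but in which every return is 1. The two runs agree until the contexts of some episode spell $\omega$.

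In the null run, each episode spells $\omega$ with probability $\alpha$. In case 1 this holds because the learner's choices are independent of $\omega$. In case 2 it holds because the contexts are fresh fair bits. The runs therefore differ with probability at most $1/6$.

The null run is independent of $z$, so its output has $\hat\pi(z)\ge1/2$ with probability at least $1/2$. The actual output does so with probability at least $1/3$, and the same holds for some fixed $(z,\omega)$. ∎

## B Residual Rarity: Proof of Theorem 1

**The arms.** We use a tree with a waiting action, similar to that of Domingues et al. (2021). Let $j=\lfloor\log_2(S-1)\rfloor$. During the first $j$ steps, the actions deterministically select one of $2^j\ge S/2$ leaves, with states reused across steps. At a leaf, one action waits, except at step $H$. Every other triple of step, leaf and action is an *arm*. The number of arms is
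$$Z\ge(H-j)2^j(A-1)\ge HSA/8\ge8.$$

All contexts have the same law $D$. Pulling arm $z$ in context $c$ leads to a sink. The reward is 0 (a failure) with probability $p_z(c)$, and 1 otherwise. All other rewards are 0. A policy induces a distribution $\pi(z)$ over the arms.

In our constructions every policy has failure probability $F\le\alpha$, so $J_\alpha(\pi)=1-F/\alpha$. In the reference environment $M_0$, all arms have the same failure probability under $D$. In $M_z$, the failure probability of arm $z$ is lower by $4\varepsilon\alpha$. An $\varepsilon$-optimal policy for $M_z$ must then have $\pi(z)\ge3/4$.

**Their residual rarity.** The density $dP^\pi_\alpha/dP^\pi$ equals $1/\alpha$ on failures, and $(\alpha-F)/(\alpha(1-F))\le1$ on successes. Let $\mu$ be the equal mixture of $\pi$ and a second sampler. The second sampler follows $\pi$, but draws the context at arm $z$ proportionally to $D(c)\sqrt{p_z(c)}$, or arbitrarily if this vanishes. Bounding $P^\mu$ from below by the first component on successes, and by the second on failures, gives
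$$\kappa_\alpha(\pi)\le2+2\max_z\Big(\frac1\alpha\sum_cD(c)\sqrt{p_z(c)}\Big)^2.\tag{4}$$

**The testing argument.** Fix $T>0$. Suppose that for every $z$, the runs in $M_0$ and $M_z$, stopped just before pull number $\lfloor T\rfloor+1$ of arm $z$, have total variation distance at most $1/4$. Consider a learner with $N\le ZT/8$ episodes. Let $N_z$ count its pulls of $z$, and let
$$E_z=\{N_z\le T,\ \hat\pi(z)\le1/2\}.$$
In any run, at most $N/T+1\le Z/4$ of these events fail. Hence some $E_z$ has probability at least $3/4$ in $M_0$. This event is determined by the stopped run, so it has probability at least $1/2$ in $M_z$, where it implies an error. The minimax cost therefore exceeds $ZT/8$.

**Part (a).** First take any $D$ and any profile $p\le1/2$ with $\sum_cD(c)p(c)=\alpha$. Put
$$\kappa_0=\Big(\frac1\alpha\sum_cD(c)\sqrt{p(c)}\Big)^2,\qquad\gamma=\frac{4\varepsilon}{\sqrt{\kappa_0}},$$
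and assume $\gamma^2\le p(c)$ whenever $p(c)>0$. In $M_0$ all arms have profile $p$. In $M_z$, arm $z$ has profile $p'=p-\gamma\sqrt p$, which lowers its failure probability by $4\varepsilon\alpha$.

In every context, $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le\gamma^2/(1-p)\le2\gamma^2$. By the chain rule and Pinsker's inequality, the stopped runs have distance at most $\gamma\sqrt T$. We may thus take $T=\kappa_0/(256\varepsilon^2)$.

Now let $p=2/\kappa$ on one context of probability $\alpha\kappa/2$, and $p=0$ elsewhere. Then $\kappa_0=\kappa/2$, and the condition on $\gamma$ reads $\varepsilon\le1/4$. The sampler used for (4) has weights at most $\max\{2,\kappa\}$. So every $M_z$ lies in $\mathcal E^\infty(\kappa)$, which proves (a).

**Part (b).** Put $\kappa_0=\kappa/3$. Give each of the first $K-1$ contexts probability $\alpha\kappa_0/(4\varepsilon)\le1/K$, and give the remaining mass to the last context. For each arm, draw $c_z$ independently and uniformly from the first $K-1$ contexts.

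In $M_0$, arm $z$ fails only in context $c_z$, with probability $p=16\varepsilon^2/\kappa_0$. Its failure probability under $D$ is $4\varepsilon\alpha\le\alpha$. In $M_z$, arm $z$ never fails. By (4), all these environments lie in $\mathcal E(2+2\kappa_0)\subseteq\mathcal E(\kappa)$. The optimal policy of $M_z$ has constant return, and hence residual rarity 1.

Apply the testing argument with probabilities averaged over the hidden contexts. The run in $M_z$ is independent of $c_z$. Under the natural coupling, each pull of $z$ in that run would have failed in $M_0$ with probability at most $p/(K-1)$. The stopped runs thus differ with probability at most $Tp/(K-1)$. Taking $T=(K-1)\kappa_0/(64\varepsilon^2)$ proves (b). ∎

## C Tabular Environments: Proof of Theorem 2

### C.1 Accumulation of Errors

The first lemma is a form of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021). We include a proof because we need it for sub-probability weights.

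**Lemma 2.** Let $(\mathcal F_h)$ be a filtration. Let $\lambda_h\ge0$ be $\mathcal F_h$-measurable and $\theta_h\ge0$ be $\mathcal F_{h-1}$-measurable, with
$$\mathbb E[\lambda_h|\mathcal F_{h-1}]\le1,\qquad\mathbb E[\sqrt{\lambda_h}\,|\mathcal F_{h-1}]\ge1-\theta_h.$$
Then $\Lambda=\prod_{h\le H}\lambda_h$ satisfies
$$1-\mathbb E\sqrt\Lambda\le5\,\mathbb E\sum_h\theta_h,\qquad\mathbb E(1-\Lambda)_+^2\le8\,(1-\mathbb E\sqrt\Lambda).$$

*Proof.* Let $\Psi(u)=((2-u)_+^2-1)/2$. This function is convex and nonincreasing, and has a 1-Lipschitz derivative. Also $\Psi(1)=0$ and $\Psi(u)\ge1-u$. For $u,v\ge0$ and $\bar u=\min\{u,2\}$,
$$\Psi(uv)\le\Psi(\bar uv)\le\Psi(u)+\bar u(2-\bar u)(1-v)+2(1-v)^2.$$
Take $u=\prod_{j<h}\sqrt{\lambda_j}$ and $v=\sqrt{\lambda_h}$. Given $\mathcal F_{h-1}$, we have $\mathbb E(1-v)\le\theta_h$ and $\mathbb E(1-v)^2\le2\theta_h$. Since $0\le\bar u(2-\bar u)\le1$, the expected increment of $\Psi$ is at most $5\theta_h$. Summing over $h$ proves the first claim.

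The second claim follows from $(1-\Lambda)_+\le2|1-\sqrt\Lambda|$ and $\mathbb E\Lambda\le1$. ∎

### C.2 The Confidence Bound

**Lemma 3.** Let $y,y_1,\dots,y_m$ be i.i.d., let $f\ge0$ be bounded, and let $\iota\ge1$. There is a function $\lambda\ge0$, not depending on the sample, with $\mathbb E\lambda(y)\le1$ and $\mathbb E\sqrt{\lambda(y)}\ge1-4\iota/m$, such that with probability at least $1-(m+1)e^{-\iota}$,
$$\mathbb E[\lambda(y)f(y)]\le\mathrm{LCB}(f(y_1),\dots,f(y_m))\le\mathbb Ef(y).$$

*Proof.* Write $L$ for the value in (3).

*Upper bound.* If $\mathbb Ef=0$, then $L=0$ almost surely. Otherwise, each of the $m$ products in (3) has mean 1 at $v=\mathbb Ef$. Markov's inequality gives $\Pr(L>\mathbb Ef)\le me^{-\iota}$.

*Lower bound.* Put $\theta=3\iota/m$ and
$$v_0=\min\{\mathbb E[g^2f]:\ g\ge0,\ \mathbb Eg^2\le1,\ \mathbb Eg\ge1-\theta\}.$$
The minimum is attained, because the objective is convex and continuous on a nonempty, closed, bounded, convex subset of $L^2$. Taking $g=1$ shows that $v_0\le\mathbb Ef$. We claim that $\Pr(L<v_0)\le e^{-\iota}$, which is trivial if $v_0=0$.

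Fix $0<v<v_0$. Let $w_t=1-t+tf/v$ and $G(t)=\mathbb E[1/w_t]$, so that
$$G'(t)=-\mathbb E[(f/v-1)/w_t^2].$$
Let $t^*$ minimize $G$ over $[0,1/2]$. Since $G'(0)<0$, we have $t^*>0$ and $G'(t^*)\le0$. For $g=1/w_{t^*}$,
$$\mathbb Eg^2=G(t^*)+t^*G'(t^*)\le G(0)=1.$$

Moreover, $\mathbb E[g^2f]\le v$. If $t^*<1/2$, this follows from $G'(t^*)=0$, which gives $\mathbb E[g^2f]=v\,\mathbb Eg^2$. If $t^*=1/2$, it follows from $f/v=2w_{t^*}-1\le w_{t^*}^2$.

Since $v<v_0$, the function $g$ must violate the remaining constraint, so $\mathbb Eg<1-\theta$. By Markov's inequality,
$$\Pr\Big(\prod_iw_{t^*}(y_i)\le e^{\iota+1}\Big)\le e^{\iota+1}(1-\theta)^m\le e^{-\iota}.$$
Rounding $t^*$ up to a grid point $t$ gives $w_t\ge w_{t^*}/(1+1/m)$, so the product loses a factor of at most $e$. Hence $\Pr(L<v)\le e^{-\iota}$, and letting $v\uparrow v_0$ proves the claim.

Finally, take $\lambda=(1-1/m)g_0^2$, where $g_0$ attains $v_0$. ∎

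### C.3 Coverage

**Lemma 4.** Let $u(x)=\min\{1,B/n(x)\}$, with $u(x)=1$ if $n(x)=0$. With probability at least $1-XNe^{-\iota}$,
$$\sup_\mu\mathbb E^\mu\min\Big\{1,\sum_hu(x_h)\Big\}\le460H^2\rho.$$

*Proof.* A superscript $k$ denotes a value at the start of episode $k$. Let $u^k=\min\{1,B/n^k\}$. Define $\bar U^k_{H+1}=0$ and
$$\bar Q^k(x)=u^k(x)+(1-u^k(x))\,\mathbb E[\bar U^k_{h+1}(s')|x],\qquad\bar U_h^k(s)=\max_{a,c}\bar Q^k(h,s,a,c).$$
These values lie in $[0,1]$, are determined before episode $k$, and are nonincreasing in $k$. By dynamic programming,
$$\bar U_1^k(s_1)=\sup_\mu\mathbb E^\mu\Big[1-\prod_h(1-u^k(x_h))\Big].$$

Let $\eta_t^i=\eta_i\prod_{j=i+1}^t(1-\eta_j)$. Since $\eta_1=1$, we have $\sum_{i\le t}\eta_t^i=1$. Lemma 4.1 of Jin et al. (2018) gives
$$\max_{i\le t}\eta_t^i\le\frac{2H}t,\qquad\sum_{t\ge i}\eta_t^i=1+\frac1H.\tag{5}$$
Suppose that the visits to $x$ occur in episodes $k_1<k_2<\dots$, with next states $s_i'$. After $t$ visits, $W(x)=\sum_{i\le t}\eta_t^iU_{h+1}^{k_i}(s_i')$.

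*Concentration.* Fix $x$ and $t\le N$. Let $Y_i=\bar U^{k_i}_{h+1}(s_i')$, and let $\bar Y_i$ be its conditional mean just before $s_i'$ is drawn. Set both to zero if the $i$-th visit does not occur. For $Y\in[0,1]$ and $0\le\gamma\le1/H$,
$$\mathbb Ee^{-\gamma Y}\le\exp\big(-(1-e^{-\gamma})\mathbb EY\big)\le\exp\Big(-\frac{\gamma\,\mathbb EY}{1+1/H}\Big).$$
Apply this conditionally with $\gamma_i=t\eta_t^i/(2H^2)\le1/H$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-e^{-\iota}$,
$$\sum_{i\le t}\eta_t^i\bar Y_i\le\Big(1+\frac1H\Big)\sum_{i\le t}\eta_t^iY_i+\frac{4H^2\iota}t.\tag{6}$$
Assume from now on that (6) holds for all $x$ and $t$.

*Optimism.* We show that $Q^k\ge\bar Q^k$ for all $k$, by backward induction on $h$. This is clear at unvisited tuples. If $t=n^k(x)\ge1$, monotonicity in $k$ gives $\mathbb E[\bar U^k_{h+1}(s')|x]\le\bar Y_i$ for all $i\le t$. By (6) and the induction hypothesis,
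$$\bar Q^k(x)\le\frac Bt+\sum_{i\le t}\eta_t^i\bar Y_i\le\frac{2B}t+\Big(1+\frac1H\Big)W^k(x).$$
Since also $\bar Q^k\le1$, the claim follows.

*Summation.* Let $\Sigma_h=\sum_{k\le N}U_h^k(s_h^k)=\sum_{k\le N}Q^k(x_h^k)$. By (5), each observed value $U_{h+1}^k(s_{h+1}^k)$ has total weight at most $1+1/H$ in the values of $W$ used at later visits. Hence
$$\Sigma_h\le SAK\big(1+2B(1+\ln N)\big)+(1+1/H)^2\,\Sigma_{h+1}.$$
Since $\Sigma_{H+1}=0$ and $1+\ln N\le\iota$, we get $\Sigma_1\le3e^2XB\iota\le230H^2X\iota^2$. Monotonicity and optimism then give
$$\bar U_1^{N+1}(s_1)\le\Sigma_1/N\le230H^2\rho.$$
The lemma follows from $1-\prod_h(1-u(x_h))\ge\frac12\min\{1,\sum_hu(x_h)\}$. ∎

### C.4 Proof of the Theorem

**There are enough new samples.** Let $\Delta(x)=\sum_kP^{\mu_k}(\text{visit }x)$, and let $n'(x)$ be the count in the second phase. The exponential moment bound for Bernoulli variables, applied conditionally, gives
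$$\mathbb Ee^{\,n(x)-2\Delta(x)}\le1,\qquad\mathbb Ee^{\,\Delta(x)/2-n'(x)}\le1.$$
Thus, except with probability $2Xe^{-\iota}$, every $x$ satisfies $n'(x)\ge n(x)/4-5\iota/4$. When $n(x)>B\ge10\iota$, this implies $n'(x)\ge m(x)$.

**All confidence bounds hold.** Condition on the first phase. Generate the second phase from independent lists of i.i.d. outcomes, one list for each $x$, with the $i$-th visit reading the $i$-th entry. Define $\hat V$ from the first $m(x)$ entries of each list, whether or not they are read. On the preceding event, this agrees with the algorithm.

The function $\hat V_{h+1}$ depends only on the lists of later steps. So Lemma 3 applies to the list of $x$, conditionally on those later lists, with
$$f_{x,b}(r,s')=\hat V_{h+1}(s',(b-\bar r)_+).$$
We obtain functions $\lambda_{x,b}$ such that, for all $x$ and $b$,
$$\mathbb E[\lambda_{x,b}f_{x,b}\,|x]\le\mathrm{LCB}_{x,b}\le\mathbb E[f_{x,b}\,|x].\tag{7}$$
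When $m(x)=0$ we take $\lambda_{x,b}=0$. The total failure probability, including that of Lemma 4, is at most
$$X\big(N+2+(HN+1)(N+1)\big)e^{-\iota}\le\delta.$$
None of these events involves $\alpha$. Fix data for which they all hold, and fix any $\alpha$. Expectations below refer to a fresh trajectory. Write $\hat\pi=\hat\pi_\alpha$ and $\hat J=b_1-\hat V_1(s_1,b_1)/\alpha$.

**The estimate is optimistic.** Let $\bar R=\sum_h\bar r_h\in[R,R+1/N]$. Iterating the right side of (7) gives, for every policy $\pi$ and every $b\in\mathcal B$,
$$\hat V_1(s_1,b)\le\mathbb E^\pi(b-\bar R)_+\le\mathbb E^\pi(b-R)_+.$$
Rounding the maximizer in (1) down to $\mathcal B$ shows that $\hat J\ge J_\alpha^*-1/N$.

**It overlooks little of the tail.** On any trajectory, define the budgets $b_h$ as in the algorithm, and set $\lambda_h=\lambda_{x_h,b_h}(y_h)$ and $\Lambda=\prod_h\lambda_h$. Iterating the left side of (7) along $\hat\pi$ gives
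$$\hat V_1(s_1,b_1)\ge\mathbb E^{\hat\pi}[\Lambda(b_1-\bar R)_+]\ge\mathbb E^{\hat\pi}[\Lambda(b_1-1/N-R)_+].$$
Lemma 1 with $b=b_1-1/N$, together with optimism, yields
$$J_\alpha^*-J_\alpha(\hat\pi)\le2/N+\mathbb E_\alpha^{\hat\pi}(1-\Lambda)_+.\tag{8}$$

Let $I_h$ be the indicator of $\sum_{j\le h}u(x_j)<1$, and let $\Lambda'=\prod_{h:I_h=1}\lambda_h$. Then
$$(1-\Lambda)_+\le(1-\Lambda')_++(1-I_H).$$
The indicator $I_h$ is determined before $y_h$ is drawn. If $I_h=1$, then $n(x_h)>B$, so
$$\frac{4\iota}{m(x_h)}\le\frac{32\iota}{n(x_h)}=\frac{3.2\,u(x_h)}{H^2}.$$

Under any sampler $\mu$, apply Lemma 2 to $\Lambda'$. Here $\mathcal F_{h-1}$ is generated by the history up to and including $x_h$, and $\theta_h=3.2\,I_hu(x_h)/H^2$. Since $\sum_hI_hu(x_h)\le\min\{1,\sum_hu(x_h)\}$, Lemma 4 gives
$$\mathbb E^\mu(1-\Lambda')_+^2\le40\cdot3.2\cdot460\,\rho,\qquad P^\mu(I_H=0)\le460H^2\rho.$$
Apply the first inequality of (2) to $(1-\Lambda')_+$, and both inequalities to $1-I_H$. Substituting in (8), and using $1/N\le\sqrt{\kappa_\alpha(\hat\pi)\rho}$, proves the theorem. ∎

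## D Low-Rank Environments: Proof of Theorem 3

We first prove an $\ell_1$ eluder bound of the kind used by Liu et al. (2023). The choice of basis is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 5.** Let $(g_{jk})_{j,k\le T}$ have entries in $[0,1]$ and rank at most $d$. If $\sum_{j<k}g_{jk}\le\beta$ for all $k$, then
$$\sum_kg_{kk}\le2(1+\beta)\,d\ln(1+dT).$$

*Proof.* We may assume that the rank is exactly $d\ge1$. Choose $d$ rows that span a parallelepiped of maximal volume. By Cramer's rule, row $j$ has coordinates $v_j\in[-1,1]^d$ in this basis. Thus $g_{jk}=\langle v_j,w_k\rangle$, where $w_k\in[0,1]^d$ is column $k$ restricted to the chosen rows. Define the convex bodies
$$\mathcal Z_k=[-1/d,1/d]^d+\sum_{j<k}[-v_j,v_j].$$
Every $z\in\mathcal Z_k$ satisfies $|\langle z,w_k\rangle|\le1+\beta$. If $g_{kk}>0$, each chord of $\mathcal Z_k$ parallel to $v_k$ therefore has length at most $2\|v_k\|(1+\beta)/g_{kk}$. Passing to $\mathcal Z_{k+1}$ lengthens each such chord by $2\|v_k\|$. Hence
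$$\mathrm{vol}(\mathcal Z_{k+1})\ge\Big(1+\frac{g_{kk}}{1+\beta}\Big)\mathrm{vol}(\mathcal Z_k).$$
On the other hand, $\mathrm{vol}(\mathcal Z_{T+1})\le(1+dT)^d\,\mathrm{vol}(\mathcal Z_1)$. Take logarithms and use $\ln(1+z)\ge z/2$ on $[0,1]$. ∎

**The learner.** Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$, and let $M^\mu$ be the trajectory law of $\mu$ in model $M$. Set $T=N/H$, $\ell=\ln(e|\mathcal M|/\delta)$ and $\mathcal M_1=\mathcal M$. Write
$$\Delta_k=\sup\{\mathsf h^2(M^\mu,M'^\mu):\ M,M'\in\mathcal M_k,\ \mu\in\mathcal U\}.$$
In round $k=1,\dots,T$:

1. Choose $\mu_k\in\mathcal U$ for which some pair in $\mathcal M_k$ attains at least $\Delta_k/2$.
2. For each $h$, run an episode that follows $\mu_k$ up to $s_h$ and then draws $(a_h,c_h)\sim\nu_h(\cdot|s_h)$. Record $(x_h,y_h)$.
3. Let $\mathcal M_{k+1}$ contain the members of $\mathcal M_k$ whose log-likelihood on all records is within $2\ell$ of the maximum over $\mathcal M$.

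Given $\alpha$ and $\Pi$, choose $(\hat M,\hat\pi)\in\mathcal M_{T+1}\times\Pi$ that maximizes the model's objective $J^M_\alpha(\pi)$ to within $1/N$.

**The confidence sets.** Let $\lambda_M(y|x)$ be the density, with respect to $P(\cdot|x)$, of the absolutely continuous part of $M(\cdot|x)$. With $x=(h,s_h,a,c)$, define
$$G_h(\mu,M)=\mathbb E^\mu\,\mathbb E_{(a,c)\sim\nu_h(\cdot|s_h)}\,\mathsf h^2\big(M(\cdot|x),P(\cdot|x)\big)\in[0,1].$$
For the record of round $j$ and step $h$, the conditional mean of $\sqrt{\lambda_M}$ is $1-G_h(\mu_j,M)$. The running product of the factors $\sqrt{\lambda_M}\,e^{G_h(\mu_j,M)}$ is therefore a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $M$ and $k$,
$$\frac12\sum_{\text{records before round }k}\ln\lambda_M+\sum_{j<k}\sum_hG_h(\mu_j,M)\le\ell.$$
On this event no model's log-likelihood exceeds that of $P$ by more than $2\ell$, so $P\in\mathcal M_k$ for all $k$. For $M\in\mathcal M_k$ the first term is at least $-\ell$, so
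$$\sum_{j<k}\sum_hG_h(\mu_j,M)\le2\ell.\tag{9}$$

**The diameter shrinks.** Let $\Lambda_M=\prod_h\lambda_M(y_h|x_h)$. The sampler's factors cancel in the trajectory likelihood ratio. For $\mu\in\mathcal U$, Lemma 2 and the density bound $\Gamma$ thus give
$$\mathsf h^2(M^\mu,P^\mu)=1-\mathbb E^\mu\sqrt{\Lambda_M}\le5\Gamma\sum_hG_h(\mu,M).$$
By the triangle inequality for $\mathsf h$, some $M_k\in\mathcal M_k$ has $\mathsf h^2(M_k^{\mu_k},P^{\mu_k})\ge\Delta_k/8$. Hence
$$\Delta_k\le40\Gamma\sum_hG_h(\mu_k,M_k).$$

For fixed $h$, the quantity $G_h(\mu,M)$ is linear in the law of $s_h$ under $P^\mu$. The matrix $(G_h(\mu_j,M_k))_{j,k}$ therefore has rank at most $d$, and by (9), Lemma 5 applies with $\beta=2\ell$. Since $\Delta_k$ is nonincreasing and $1+2\ell\le3\ell$,
$$\Delta_{T+1}\le\frac1T\sum_{k\le T}\Delta_k\le\frac{240\,\Gamma dH^2\ell\ln(1+dN)}N.\tag{10}$$

**Transfer to the tail.** Let $b$ attain the maximum in (1) for $\hat\pi$ in the model $\hat M$. Dropping the part of $\hat M^{\hat\pi}$ that is singular to $P^{\hat\pi}$, and applying Lemma 1, gives
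$$J_\alpha^{\hat M}(\hat\pi)\le b-\tfrac1\alpha\mathbb E^{\hat\pi}[\Lambda_{\hat M}(b-R)_+]\le J_\alpha(\hat\pi)+\mathbb E_\alpha^{\hat\pi}(1-\Lambda_{\hat M})_+.$$
Both $P$ and $\hat M$ belong to $\mathcal M_{T+1}$. So Lemma 2 gives $\mathbb E^\mu(1-\Lambda_{\hat M})_+^2\le8\Delta_{T+1}$ for every $\mu\in\mathcal U$. Also, $J_\alpha^{\hat M}(\hat\pi)\ge\sup_{\pi\in\Pi}J_\alpha(\pi)-1/N$ by the choice of $(\hat M,\hat\pi)$. The first inequality of (2), restricted to $\mathcal U$, now yields
$$\sup_{\pi\in\Pi}J_\alpha(\pi)-J_\alpha(\hat\pi)\le\frac1N+\sqrt{8\,\kappa_\alpha^{\mathcal U}(\hat\pi)\,\Delta_{T+1}}.$$
Substituting (10) completes the proof. ∎
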